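# Dimension-free local convergence of the Gauss-Newton method and uniqueness of the solution under Gaussian white noise

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove a local convergence and uniqueness theorem for the Gauss-Newton method when the data carry Gaussian white noise. The number of equations, the number of unknowns and the norm of the residual may all be infinite. We assume that the derivative is Lipschitz and that the noise-free problem satisfies a convergence condition of classical type on a ball. Suppose that the unknown lies in a Hilbert space and that the standard error of the linearized problem is a small fraction of the radius. Then, with high probability, the solution is unique in the ball and the method converges to it from an initial point of the ball fixed in advance. For zero noise-free residual, the resulting noise threshold is optimal up to an absolute constant. The convergence and uniqueness results also cover Banach spaces under an entropy condition, and ill-posed problems under Tikhonov regularization with a randomized reference point.

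*Key words and phrases.* Gauss-Newton method, least squares problems, white noise, center-Lipschitz condition, inverse problems.

## 1. INTRODUCTION

We study the least squares problem with noisy data

$$\min_x\ \tfrac12|F(x)-\sigma\xi|^2, \tag{1.1}$$

where $F$ takes values in a Hilbert space with norm $|\cdot|$, $\sigma>0$, and $\xi$ has independent standard normal coordinates. The Gauss-Newton method (GN) for this problem is

$$x_{k+1}=x_k-F'(x_k)^\dagger\,(F(x_k)-\sigma\xi),\qquad M^\dagger=(M^*M)^{-1}M^*. \tag{1.2}$$

Section 3 gives the meaning of these formulas in infinite dimension. Let $x_*$ be a stationary point of the noise-free problem, let $\beta=\|F'(x_*)^\dagger\|$, and let $L$ be a Lipschitz constant of $F'$.

The ball convergence theorem of Argyros, Cho and George [1], like those in [5, 8, 13], needs a small residual. The product of the residual norm at the solution, $\beta^2$ and a Lipschitz constant must be less than one. With $m$ equations and $n$ unknowns, the noise alone produces a residual of about $\sigma\sqrt{m-n}$. Repeating the measurements therefore does not reduce this product, and for white noise in a function space it is in general infinite.

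Statistical results exploit the randomness of the residual through second derivatives. Jennrich [10] proved that GN is asymptotically stable for fixed $n$ as $m\to\infty$. Mei, Bai and Montanari [15] control the stationary points of empirical risks with Lipschitz Hessians, using samples of size at least of order $n\log n$; see also [11]. Nickl and Wang [16] prove local convexity for a discretized inverse problem. Spokoiny [20, 21] obtains bounds in terms of an effective dimension, using third-order smoothness and an enlarged parameter space. In another direction, Bauer, Hohage and Munk [3] bound the statistical error of a regularized GN iteration that is stopped early.

We show that a Lipschitz derivative suffices, and that neither $m$ nor $n$ enters the criterion. When the unknown lies in a Hilbert space, the relevant quantity is the *standard error*

$$s=\sigma\|F'(x_*)^\dagger\|_{HS},$$

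the root mean square error of the linearized problem. Here $HS$ denotes the Hilbert-Schmidt norm. The results are the following.

- $(a_1)$ Let the noise-free problem satisfy the classical type of condition (3.4) on a ball of radius $r$. If $s/r$ is small, then GN converges with high probability from any initial point of the ball chosen independently of the noise.
- $(a_2)$ On the same event, the limit is the only stationary point and the only minimizer in the ball. This can happen although the objective is nowhere convex.
- $(a_3)$ For zero noise-free residual the criterion is that $\beta Ls$ be small. If $\beta Ls$ is large, then, whatever the singular values of $F'(x_*)$, there are problems with infinitely many equations in which the noise creates two arbitrarily close local minimizers with probability at least $1/5$.
- $(a_4)$ Statements $(a_1)$ and $(a_2)$ hold in Banach spaces if an entropy integral is also small. They apply to Tikhonov regularization of ill-posed problems if the reference point is randomized, and uniqueness can fail if it is not.

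The starting point is the distinction, stressed in [1], between Lipschitz and center-Lipschitz constants. The Lipschitz constant of the noise term $x\mapsto F'(x)^*\xi$ can be infinite. We prove that its part normal to the range of $F'(x_*)$ has a small center-Lipschitz constant at the random solution.

Section 2 contains the two estimates needed for this. Section 3 treats convergence, uniqueness, ill-posed problems and optimality.

## 2. AUXILIARY RESULTS

In this section $V$ and $Z$ are finite dimensional Euclidean spaces with norm $|\cdot|$, and $B$ is the closed unit ball of $V$. The space $V$ has a second norm $\|\cdot\|\le|\cdot|$.

For a linear map $M$ from $V$ to a Euclidean space, $|M|$ is the operator norm, $|M|_2$ is the Hilbert-Schmidt norm, and $\|M\|=\sup_{v\neq0}|Mv|/\|v\|$. Thus $|M|\le\min\{\|M\|,|M|_2\}$.

Let $w,y\in V$ and $z\in Z$ be independent standard Gaussian vectors. Let $\mathcal N(\varepsilon)$ be the least number of sets of $\|\cdot\|$-diameter at most $\varepsilon$ that cover $B$. We fix $\gamma\ge1$ such that

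$$\mathbb E\|y\|^2\le\gamma^2\quad\text{and, unless }\|\cdot\|\text{ is Euclidean,}\quad\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\le\gamma. \tag{2.1}$$

The letters $C,C_0,C_1,C_2$ denote absolute constants, and $C$ may change from line to line. We use the following standard facts; see [4, 12, 14] for (G1)–(G4) and [22, Chapter III] for (G5).

**(G1)** (Dudley.) If the $L^2$ increments of a centered Gaussian process are bounded by a metric, its expected supremum is at most $C$ times the entropy integral of that metric. If the integral is finite, the process has a continuous version.

**(G2)** (Sudakov-Fernique.) Of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum. On a compact metric space it has a continuous version whenever the other one does.

**(G3)** (Concentration.) If $g$ is $\eta$-Lipschitz, then $\mathbb E e^{\lambda(g(z)-\mathbb Eg)}\le e^{\lambda^2\eta^2/2}$. Hence $\mathbb P(g(z)>\mathbb Eg+a)\le e^{-a^2/(2\eta^2)}$ for $a>0$.

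**(G4)** (Cameron-Martin and Cauchy-Schwarz.) $\mathbb E|g(y+h)|\le e^{|h|^2/2}(\mathbb E g(y)^2)^{1/2}$. This also holds for white noise on a Hilbert space.

**(G5)** (Stein.) For $0<s\le1$ put $\bar s=\sqrt{1-s^2}$ and $O_sg(u)=\mathbb Eg(\bar su+sy)$. Then $\mathbb E\sup_s|O_sg(w)|^2\le C\,\mathbb Eg(w)^2$.

**Lemma 2.1** (see [23]). *Let $J_1,J_2$ be injective linear maps of $V$ into a Euclidean space, and let $P_1,P_2$ be the orthogonal projectors onto their ranges. Then*

$$|J_1^\dagger(I-P_2)|\le|J_1^\dagger|\,|J_2^\dagger|\,|J_1-J_2|.$$

*Proof.* We have $J_1^\dagger=J_1^\dagger P_1$. Since the ranks are equal, $|P_1(I-P_2)|=|(I-P_1)P_2|$. Finally, $(I-P_1)P_2=(I-P_1)(J_2-J_1)J_2^\dagger$. □

**Lemma 2.2.** *Let $\emptyset\ne S\subset B$. For $h\in S$ let $M(h):V\to Z$ be linear, with*

$$\|M(h)-M(h')\|\le2\|h-h'\|,\qquad\|M(h)\|\le2,\qquad|M(h)|\le\eta.$$

*Then $\sup_{h\in S}|M(h)^*z|$ is an $\eta$-Lipschitz function of $z$ with mean at most $C_0\gamma$.*

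*Proof.* The Lipschitz bound is clear. The function is the supremum over $S\times B$ of the process $\langle z,M(h)v\rangle$, whose increments are at most $2\|h-h'\|+2\|v-v'\|$. In the non-Euclidean case apply (G1).

In the Euclidean case write $\|v\|=|Av|$ with $A$ symmetric, and apply (G2) with the process $\sqrt8(\langle w,Ah\rangle+\langle y,Av\rangle)$. Its expected supremum is at most $2\sqrt8\,\gamma$. □

The next lemma is the main estimate. Lemma 2.2 controls difference quotients at one scale, and we need all scales at once. The proof uses a Gaussian form of Dorronsoro's square function [6]. Affine approximation through a diffusion semigroup appears in the work of Hytönen and Naor [9], whose bounds depend on the dimension.

**Lemma 2.3.** *Let $\tau\ge\gamma$. For $u\in V$ let $\Gamma(u):V\to Z$ be linear, with*

$$\|\Gamma(u)-\Gamma(u')\|\le\min\{\|u-u'\|,\tau^2\}.$$

*Define*

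$$\Lambda(u,z)=\sup_{h\ne0}\frac{|(\Gamma(u+h)-\Gamma(u))^*z|}{|h|}.$$

*Then $\mathbb P(\Lambda(w,z)>C_1\tau)\le e^{-\tau^2}$.*

*Proof.* For $k\in\mathbb Z$ and $h\in B$ put $\Gamma_k(u,h)=2^k(\Gamma(u+2^{-k}h)-\Gamma(u))$. Then

$$\Lambda(u,z)\le2\sup_{k}\sup_{h\in B}|\Gamma_k(u,h)^*z|. \tag{2.2}$$

Let $a$ be a large absolute constant. We exclude three events, each of probability at most $\frac13e^{-\tau^2}$.

*Large scales.* For $k<0$ we have $\|\Gamma_k(u,h)\|\le\min\{1,2^k\tau^2\}$. By Lemma 2.2 and (G3), the probability that $\sup_h|\Gamma_k(w,h)^*z|>(C_0+a)\tau$ for some $k<0$ is at most

$$\sum_{k<0}\exp\left(-\tfrac12a^2\tau^2\max\{1,4^{-k}\tau^{-4}\}\right)\le(2\log_2\tau+2)e^{-a^2\tau^2/2}\le\tfrac13e^{-\tau^2}.$$

*Linear parts.* The derivative $\Gamma'$ exists almost everywhere. Put $D_s=O_s\Gamma'$, so that $\|D_s(u)h\|\le\|h\|$, and let

$$A(u,z)=\sup_{h\in B}|(\Gamma'(u)h)^*z|.$$

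Lemma 2.2 and (G3) give $\mathbb Ee^{2\tau A(w,z)}\le e^{(2C_0+2)\tau^2}$. By Jensen's inequality,

$$\exp\Big(\tau\sup_{h\in B}|(D_s(u)h)^*z|\Big)\le O_s\big[e^{\tau A(\cdot,z)}\big](u).$$

We apply (G5) for each fixed $z$, and then Markov's inequality. This gives

$$\mathbb P\Big(\sup_s\sup_{h\in B}|(D_s(w)h)^*z|>a\tau\Big)\le Ce^{(2C_0+2-2a)\tau^2}\le\tfrac13e^{-\tau^2}. \tag{2.3}$$

*The square function.* Define

$$R_s(u,y)=s^{-1}\big[\Gamma(\bar su+sy)-O_s\Gamma(u)\big]-D_s(u)y,$$

$$\varepsilon_j(u)=\big(\mathbb E_y|R_{2^{-j}}(u,y)|_2^2\big)^{1/2}+2^{-j}(1+\|u\|),\qquad j\ge0.$$

We claim that

$$\mathbb E\sum_{j\ge0}\varepsilon_j(w)^2\le C\tau^4. \tag{2.4}$$

Let $g$ be a matrix entry of $\Gamma$ in orthonormal bases, with Hermite expansion $g=\sum_d g_d$. By Gaussian integration by parts, $O_sg(u)+s\langle O_s\nabla g(u),y\rangle$ is the orthogonal projection of $y\mapsto g(\bar su+sy)$ onto the affine functions. The corresponding entry of $sR_s(w,y)$ therefore has second moment

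$$\mathbb Eg^2-\mathbb E(O_sg)^2-s^2\,\mathbb E|O_s\nabla g|^2=\sum_{d\ge2}\big(1-\bar s^{2d}-ds^2\bar s^{2d-2}\big)\mathbb Eg_d^2.$$

The bracket is the probability of at least two successes in $d$ trials with success probability $s^2$. So it is at most $\min\{1,d^2s^4\}$. Moreover,

$$\sum_{j\ge0}\min\{4^j,d^24^{-j}\}\le3d,\qquad\sum_d d\,\mathbb Eg_d^2=\mathbb E|\nabla g|^2.$$

For almost every $u$, the sum of $|\nabla g(u)|^2$ over all entries equals $\mathbb E|(\Gamma'(u)w)y|^2\le\gamma^4$. Together with $\mathbb E\|w\|^2\le\gamma^2$, this proves (2.4).

*Remainders at small scales.* Fix $u$. Since $\|R_s(u,y)-R_s(u,y')\|\le2\|y-y'\|$, fact (G4) gives, for each $v\in V$,

$$|R_s(u,v)|\le\mathbb E|R_s(u,v+y)|+2\tau\le e^{|v|^2/2}\big(\mathbb E|R_s(u,y)|_2^2\big)^{1/2}+2\tau. \tag{2.5}$$

For $k,l\ge0$ put $s=2^{-k-l}$ and $y_0=(1-\bar s)u/s$, so that $\|y_0\|\le s\|u\|$. For $h\in B$ let

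$$M_{k,l}(h):=\Gamma_k(u,h)-D_s(u)h=2^{-l}\big[R_s(u,y_0+2^lh)-R_s(u,y_0)\big].$$

The first expression shows that $M_{k,l}$ satisfies the hypotheses of Lemma 2.2 with $\eta=2$. The second expression and (2.5) give

$$|M_{k,l}(h)|\le2^{2-l}\big(e^{4^l/2}\varepsilon_{k+l}(u)+\tau\big). \tag{2.6}$$

Define $l_0$ by $\tau<2^{l_0}\le2\tau$. For each $k\ge0$ let $l=l(k,u)$ be the least $l\ge l_0$ such that

$$\varepsilon_{k+l+1}(u)>e^{-4^{l+1}/2}. \tag{2.7}$$

It exists because $\varepsilon_j\ge2^{-j}$. For this $l$ we have $|M_{k,l}(h)|\le8\tau2^{-l}$. If $l=l_0$, this follows from the bound $\eta=2$. If $l>l_0$, it follows from (2.6) and the minimality of $l$.

Put $a'=a^2/128-4$. Lemma 2.2, (G3) and (2.7) yield

$$\mathbb P_z\Big(\sup_{h\in B}|M_{k,l}(h)^*z|>(C_0+a)\tau\Big)\le e^{-a^24^l/128}\le e^{-a'4^l}\varepsilon_{k+l+1}(u)^2.$$

The sum of these bounds over $k\ge0$ is at most $\sum_{l\ge l_0}e^{-a'4^l}\sum_j\varepsilon_j(u)^2$. By (2.4), its mean at $u=w$ is at most $C\tau^4e^{-a'\tau^2}\le\frac13e^{-\tau^2}$.

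Outside the three events, (2.2) gives $\Lambda(w,z)\le2(C_0+2a)\tau$. □

In Lemma 2.3 the center is independent of $z$, whereas a least squares solution is not. The next lemma bounds the cost of this dependence. Its change of variables is of the kind used for densities of estimators [19] and for transformations of Gaussian measures [18].

**Lemma 2.4.** *Let $\rho\ge\gamma$, $L\rho\le\frac14$, $b\in Z$ and $L|b|\le1$. Let $N=N_1+N_2$ map $\{\|x\|<\rho\}$ into the orthogonal sum $V\oplus Z$, with*

$$N(0)=0,\qquad N'(0)=0,\qquad\|N'(x)-N'(x')\|\le L\|x-x'\|.$$

*Let $E\subset V\times Z$ be a Borel set. The probability that $x\mapsto|b+x+N(x)-w-z|^2$ has a local minimizer $p$ with $\|p\|<\rho$ and $(p+N_1(p),z)\in E$ is at most*

$$e^{8\rho^2}\,\mathbb P\big((w,z)\in E\big)^{1/2}.$$

*Proof.* The event is a projection of a Borel set, hence Lebesgue measurable.

The map $x\mapsto u=x+N_1(x)$ is a bi-Lipschitz diffeomorphism onto an open set $\Omega\subset\{\|u\|\le\frac98\rho\}$. Put $\phi(u)=b+N_2(x)$ and $\tilde v=(I+N_1'(x))^{-1}v$, so that $\|\tilde v\|\le\frac43\|v\|$. Then $\phi'$ is locally Lipschitz and, almost everywhere,

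$$\phi'(u)v=N_2'(x)\tilde v,\qquad\phi''(u)[v,v]=\big(N_2''(x)-\phi'(u)N_1''(x)\big)[\tilde v,\tilde v].$$

Hence

$$|\phi|\le|b|+\tfrac12L\rho^2,\qquad\|\phi'\|\le\tfrac43L\rho\le\tfrac13,\qquad|\phi''[v,v]|\le3L\|v\|^2.$$

Since $|\phi'|_2^2=\mathbb E|\phi'y|^2$ and $\Delta\phi=\mathbb E\phi''[y,y]$, we obtain

$$|\phi'|_2^2\le\rho^2/9,\qquad|\ell(u)|\le5L\rho^2\le\tfrac54\rho,\quad\text{where }\ell(u)=\Delta\phi(u)-\phi'(u)u.$$

Fix $z$. Put $\Psi(u)=\frac12|\phi(u)-z|^2$ and $\Phi(u)=u+\nabla\Psi(u)$. The preceding bounds give

$$\Delta\Psi-\langle u,\nabla\Psi\rangle=|\phi'|_2^2+\langle\phi-z,\ell\rangle\le6\rho^2-\langle z,\ell(u)\rangle. \tag{2.8}$$

In the variable $u$, half the objective is $\frac12|u-w|^2+\Psi(u)$. At a local minimizer we have $w=\Phi(u)$, and $\Phi'(u)$ is symmetric positive semidefinite if it exists. In that case $0\le\det\Phi'(u)\le e^{\Delta\Psi(u)}$. Also, the standard Gaussian density $\varphi$ satisfies

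$$\varphi(\Phi(u))\le\varphi(u)e^{-\langle u,\nabla\Psi(u)\rangle}.$$

The map $\Phi$ is locally Lipschitz, so it sends null sets to null sets. By the area formula [7] and (2.8), the probability of the event given $z$ is at most

$$\int_\Omega\mathbf 1_E(u,z)\,e^{6\rho^2-\langle z,\ell(u)\rangle}\varphi(u)\,du.$$

Integrate over $z$ and apply the Cauchy-Schwarz inequality, using $\mathbb Ee^{-2\langle z,\ell(u)\rangle}\le e^{4\rho^2}$. □

## 3. LOCAL CONVERGENCE

Let $X$ be a separable real Banach space with norm $\|\cdot\|$, and let $Y$ be a separable real Hilbert space with norm $|\cdot|$. Write $\bar U$ for the closed ball of $X$ with center $x_*$ and radius $r$.

**Definition 3.1.** Let $V$ be a dense subspace of $X$. Let $T:V\to Y$ be an injective linear map with closed range and

$$\beta=\sup_{v\ne0}\|v\|/|Tv|<\infty.$$

We call $F$ *admissible* if

$$F(x)=b+T(x-x_*)+N(x),$$

where $b\perp T(V)$, the map $N:\bar U\to Y$ is Fréchet differentiable, $N(x_*)=0$, and for some $0<L_0\le L$,

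$$\|N'(x)\|\le L_0\|x-x_*\|,\qquad\|N'(x)-N'(x')\|\le L\|x-x'\|\qquad(x,x'\in\bar U). \tag{3.1}$$

We put $c=|b|$ and $F'(x)=T+N'(x):V\to Y$.

In finite dimension this says that $x_*$ is a stationary point of $|F|^2$, that $F'(x_*)$ is injective, and that $F'$ is Lipschitz and center-Lipschitz on $\bar U$. In general $T$ may be unbounded on $X$, as differential operators and regularizing terms are. We make $V$ a Hilbert space with the norm $|v|=|Tv|$, denote its closed unit ball by $B$, and take adjoints with respect to this norm.

Choose orthonormal bases $(v_i)$ of $V$ and $(e_j)$ of $Z=T(V)^\perp$. White noise on $Y$ is the formal sum $\xi=\sum g_iTv_i+z$, where $z=\sum z_je_j$ and all $g_i,z_j$ are independent standard normal variables.

**Definition 3.2.** Suppose that $y=T^\dagger\xi:=\sum g_iv_i$ converges in mean square in $X$. We let $\gamma$ be the least number satisfying (2.1), where the entropy condition is omitted if $X$ is a Hilbert space. If the series does not converge, we put $\gamma=\infty$.

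Jensen's inequality gives $\gamma\ge\beta$. If $X$ is a Hilbert space, then $\gamma=\|T^\dagger\|_{HS}$, so $\sigma\gamma$ is the standard error. From now on $\gamma<\infty$. Then $B$ is compact in $X$.

**Definition 3.3.** Let $w=\sigma T^\dagger\xi$. Let $\hat x=x_*+w$ be the solution of the linearized problem, and put $\mathcal D=\bar U\cap(\hat x+V)$. Write

$$\langle z,N(x)\rangle=\sum_jz_j\langle e_j,N(x)\rangle,\qquad\zeta(x)=\sum_jz_jN'(x)^*e_j.$$

The *objective* on $\mathcal D$ and the *GN map* are

$$f(x)=\tfrac12|b+T(x-\hat x)+N(x)|^2-\sigma\langle z,N(x)\rangle, \tag{3.2}$$

$$G(x)=\hat x-F'(x)^\dagger\big[b+N(x)-N'(x)(x-\hat x)\big]+\sigma\big(F'(x)^*F'(x)\big)^{-1}\zeta(x). \tag{3.3}$$

The inverse in (3.3) exists when $\beta L_0r<1$. In finite dimension $\mathcal D=\bar U$, the function $f$ is the objective in (1.1) up to an additive constant, and $x_{k+1}=G(x_k)$ is exactly (1.2). In general $G$ takes its values in $\hat x+V$, so no fixed point in $\bar U$ is lost by working on $\mathcal D$.

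We check that the series converge. For a fixed $x_0\in\bar U$, the map $N'(x_0):V\to Y$ is Hilbert-Schmidt, since $\sum|N'(x_0)v_i|^2=\mathbb E|N'(x_0)y|^2$. Hence $\zeta(x_0)$ converges in $V$ almost surely.

Next fix $w$. The set $\mathcal D_R=\{x\in\mathcal D:|x-\hat x|\le R\}$ is compact in $X$. The processes $\langle z,N'(x)v\rangle$ and $\langle z,N(x)\rangle$ on $\mathcal D_R\times B$ have increments bounded by a multiple of $\|x-x'\|+\|v-v'\|$. They have continuous versions by (G1) or, in the Hilbert case, by (G2) with the linear comparison process of Lemma 2.2. By the Itô-Nisio theorem [12], the orthonormal expansion of a continuous Gaussian process on a compact metric space converges uniformly, almost surely.

So both series converge uniformly on every $\mathcal D_R$, and their sums are continuous there in the topology of $X$. On $\mathcal D$ we get

$$G(x)=x-(F'(x)^*F'(x))^{-1}\nabla f(x),$$

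with the gradient taken in $V$. The fixed points of $G$ are thus the stationary points of $f$.

**Theorem 3.1.** *There is an absolute constant $K$ with the following property. Let $F$ be admissible, let $0<\theta<1$, and suppose that*

$$c\beta^2L+\beta\left(L_0+\tfrac12L\right)r\le1-\theta, \tag{3.4}$$

$$K\sigma\gamma\le\theta^2r. \tag{3.5}$$

*Put*

$$t=\frac{\theta^2r}{K\sigma\beta}\ge1,\qquad q=\frac{c\beta^2L+(2+\theta)\beta Lr/4}{1-\beta L_0r}\le1-\frac\theta2.$$

*Fix $x_0\in\bar U$. With probability at least $1-e^{-3t^2}$, there is $p\in\mathcal D$ with $\|p-x_*\|\le\theta r$ and*

$$|G(x)-p|\le q\,|x-p|\quad\text{for all }x\in\mathcal D, \tag{3.6}$$

*and the GN iterates from $x_0$ lie in $\mathcal D$ for $k\ge1$ and satisfy*

$$\|x_k-p\|\le\beta|x_k-p|\le2rq^{k-1}. \tag{3.7}$$

*Proof.* Replace $x$ by $(x-x_*)/\sigma$, $F$ by $F/\sigma$, and the norm of $X$ by $\|\cdot\|/\beta$. This preserves (3.4), (3.5), $t$ and $q$. So we may assume that $x_*=0$ and $\sigma=\beta=1$.

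Identify $V$ with $T(V)$. Then $Y=V\oplus Z$ and $N=N_1+N_2$ accordingly. Write $J=F'$. By (3.4) and (3.5),

$$Lr\le2,\qquad L_0r\le\tfrac23,\qquad|J(x)^\dagger|\le\frac1{1-L_0\|x\|}\le3,\qquad\gamma\le t.$$

Put $C_2=9(C_0+3)+13$ and

$$\rho=C_2t/\theta,\qquad\tau=\sqrt{rt}=\sqrt K\,t/\theta=\theta r/\sqrt K.$$

For large $K$ we have $\tau\ge6\rho$, $\rho\le\theta r$ and $L\rho\le\frac14$.

In Steps 1–3 all spaces are finite dimensional. Those steps use $\beta$, $\gamma$ and $c$ only as upper bounds.

*Step 1. An invariant set.* Let

$$\mathcal T=\{x\in\mathcal D:|x-w|\le r\}.$$

By (G3), $\|w\|\le4t$ except with probability $e^{-9t^2/2}$. Given such a $w$, we have $w\in\mathcal T$. Apply Lemma 2.2 with $\eta=1$ to $M(h)=N_2'(w+rh)$ on $\{h\in B:w+rh\in\bar U\}$, and also to the constant map $N_2'(x_0)$. Except with total probability $3e^{-9t^2/2}$, we obtain

$$\|w\|\le4t,\qquad|\zeta(x)|\le(C_0+3)t\quad\text{for }x\in\mathcal T\cup\{x_0\}. \tag{3.8}$$

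Lemma 2.1 gives $|J(x)^\dagger b|\le cL\|x\|/(1-L_0r)$. Also $|N(x)-N'(x)x|\le\frac12L\|x\|^2$. Therefore (3.3) and (3.4) yield

$$|G(x)-w|\le(1-\theta)\|x\|+2\|w\|+9|\zeta(x)|.$$

By (3.8), for $x\in\mathcal T\cup\{x_0\}$,

$$\max\{|G(x)-w|,\|G(x)\|\}<(1-\theta)\|x\|+\theta\rho\le r. \tag{3.9}$$

So $G$ maps $\mathcal T\cup\{x_0\}$ into the interior of $\mathcal T$.

Let $p$ minimize $f$ on the compact convex set $\mathcal T$. Then

$$0\le\langle\nabla f(p),G(p)-p\rangle=-|J(p)(G(p)-p)|^2.$$

Hence $G(p)=p$. By (3.9), $p$ is a local minimizer of $f$ and $\|p\|<\rho$.

*Step 2. A center-Lipschitz bound at $p$.* Let $\pi_a$ be the radial retraction onto $\{\|x\|\le a\}$. It is $2$-Lipschitz for $\|\cdot\|$. Put $\psi(x)=x+N_1(\pi_\rho x)$. We have

$$|N_1(\pi_\rho x)-N_1(\pi_\rho x')|\le2L\rho\|x-x'\|\le\tfrac12\|x-x'\|.$$

Thus $\psi$ is a bijection of $V$, and $\psi$ and $\psi^{-1}$ are $2$-Lipschitz for each of the two norms.

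Since $r\le\tau^2$, Lemma 2.3 applies to

$$\Gamma(u)=\frac1{4L}N_2'\big(\pi_r\psi^{-1}(u)\big).$$

Now apply Lemma 2.4 with $E=\{\Lambda>C_1\tau\}$. After excluding a further event of probability at most $e^{8\rho^2-\tau^2/2}\le e^{-10t^2}$, we have $\Lambda(\psi(p),z)\le C_1\tau$. Consequently,

$$|\zeta(x)-\zeta(p)|\le8C_1L\tau\,|x-p|\quad\text{for all }x\in\bar U. \tag{3.10}$$

The total excluded probability is at most $3e^{-9t^2/2}+e^{-10t^2}\le e^{-3t^2}$.

*Step 3. Contraction.* Let $P$ be the orthogonal projector onto the range of $J(p)$. The residual $\omega=F(p)-\xi$ satisfies $P\omega=0$. Therefore

$$\omega=(I-P)(b_1-z),\qquad\text{where }b_1=b+N(p)-N'(p)(p-w),\quad|b_1|\le c+2L\rho^2. \tag{3.11}$$

By (3.8), $|Pz|=|(J(p)^\dagger)^*\zeta(p)|\le\rho$. Using (3.10), we get

$$|J(x)^*(I-P)z|=|(J(x)-J(p))^*(z-Pz)|\le CL\tau|x-p|. \tag{3.12}$$

Since $|(J(x)^*J(x))^{-1}|\le9$, a bound of the same form holds for $|J(x)^\dagger(I-P)z|$. Lemma 2.1 gives

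$$|J(x)^\dagger(I-P)b_1|\le\frac{L|b_1|\,|x-p|}{(1-L_0r)(1-L\rho)}\le\frac{cL+3L\rho}{1-L_0r}|x-p|.$$

Now

$$G(x)-p=J(x)^\dagger\big[F(p)-F(x)-J(x)(p-x)\big]-J(x)^\dagger\omega,$$

and the bracket has norm at most $\frac12L\|x-p\|^2\le\frac12L(r+\rho)|x-p|$. Altogether,

$$|G(x)-p|\le\frac{cL+Lr/2+CL\tau}{1-L_0r}|x-p|.$$

For large $K$ we have $CL\tau=C\theta Lr/\sqrt K\le\theta Lr/4$, which proves (3.6). The iterates $x_1,x_2,\ldots$ stay in $\mathcal T$ by (3.9), and $|x_1-p|\le2r$. This proves (3.7).

*Step 4. Infinite dimension.* Let $V_j$ be the span of $v_1,\dots,v_{n_j}$. Let $\Pi_j$ be the orthogonal projector of $Y$ onto the span of $V_j$ and $e_1,\dots,e_j$. Put

$$w_j=\sum_{i\le n_j}g_iv_i,\qquad z^j=\sum_{i\le j}z_ie_i.$$

If a basis is finite, the corresponding sequence is eventually constant. Let $n_j$ increase so fast that $\mathbb E\|w-w_j\|\le2^{-j}$ and that $\|x_0-x_0^j\|\le2^{-j}$ for some $x_0^j\in V_j\cap\bar U$. Then, almost surely,

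$$\big(\|w-w_j\|+\|x_0-x_0^j\|\big)(1+|z^j|)\to0. \tag{3.13}$$

Steps 1–3 apply to the map $\Pi_jF$ on $V_j\cap\bar U$, with noise $w_j+z^j$, initial point $x_0^j$ and the same constants. Denote the resulting objects by $f_j,G_j,\mathcal T_j,p_j$.

Suppose that $h_j\in V_j$ converges weakly in $V$ to $h$, and that $x=w+h$ satisfies $\|x\|<r$. Then $w_j+h_j\to x$ in $X$. Since $N'(x):V\to Y$ is compact, $\Pi_jN'(w_j+h_j)\Pi_j\to N'(x)$ in operator norm on $V$. By (3.13) and the uniform convergence of the series for $\zeta$,

$$\Pi_jN'(w_j+h_j)^*z^j\to\zeta(x)\quad\text{in }V.$$

The same statements hold for $x_0^j\to x_0$. Formula (3.3) therefore gives, in the norm of $V$,

$$G_j(w_j+h_j)-w_j\to G(x)-w,\qquad G_j(x_0^j)-w_j\to G(x_0)-w. \tag{3.14}$$

By Fatou's lemma, with probability at least $1-e^{-3t^2}$ the conclusions of Steps 1–3 hold for infinitely many $j$. Along a subsequence of these, the bounded sequence $p_j-w_j$ converges weakly in $V$. Call its limit $p-w$. Then $p\in\mathcal T$ and $\|p\|\le\rho<r$. Since $G_j(p_j)=p_j$, (3.14) shows that the convergence is strong and that $G(p)=p$.

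For $x=w+h\in\mathcal D$ with $\|x\|<r$, use (3.14) with $h_j=\Pi_jh$. We obtain (3.6), and also $G(x)\in\mathcal T$ if $x\in\mathcal T$. Both statements extend to $\|x\|=r$ by continuity along the segment from $p$ to $x$. Likewise $G(x_0)\in\mathcal T$, and (3.7) follows as before. □

We turn to uniqueness.

**Proposition 3.1.** *Under the hypotheses of Theorem 3.1, and on the same event, $p$ is the only stationary point of $f$ in $\mathcal D$. Moreover,*

$$f(x)-f(p)\ge\frac\theta4|x-p|^2\quad\text{for all }x\in\mathcal D. \tag{3.15}$$

*Proof.* The first statement follows from (3.6). For the second, keep the normalization above and begin in finite dimension. By (3.11) and (3.12),

$$|J(x)^*\omega|\le(cL+CL\tau)|x-p|\quad\text{on }\bar U.$$

Integration along the segment from $p$ to $x$ gives

$$\langle\omega,F(x)-F(p)\rangle\ge-\tfrac12(cL+CL\tau)|x-p|^2.$$

By (3.1), $|F(x)-F(p)|\ge(1-\frac12L_0(r+\rho))|x-p|$. Hence

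$$f(x)-f(p)=\langle\omega,F(x)-F(p)\rangle+\tfrac12|F(x)-F(p)|^2\ge\tfrac12(1-L_0r-cL-CL\tau)|x-p|^2.$$

We may take $K$ so large that $CL\tau\le\theta/2$. Then (3.4) gives (3.15).

In Step 4, we have $f_j(w_j+h_j)\to f(w+h)$ whenever $h_j\to h$ strongly in $V$. This follows from (3.13) and the uniform convergence of the series for $\langle z,N\rangle$. So (3.15) passes to the limit in the same way as (3.6). □

**Ill-posed problems**

Let $A$ map $\bar U$ into a separable Hilbert space $Y_0$, with $L$-Lipschitz derivative. We observe $A(x_*)+\sigma\xi_0$, where $\xi_0$ is white noise. Let $W$ be a Hilbert space embedded continuously and densely in $X$, let $a\in x_*+W$, and let $\alpha>0$. Consider

$$\min_x\ |A(x)-A(x_*)-\sigma\xi_0|^2+|\sqrt\alpha\,(x-a)-\sigma\xi_1|_W^2, \tag{3.16}$$

where $\xi_1$ is an independent white noise on $W$ generated by the user. This is Tikhonov regularization with a randomized reference point, as in randomized maximum likelihood [17]; see also [2].

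Let $\beta$ and $\gamma$ be the constants of $Tv=(A'(x_*)v,\sqrt\alpha\,v)$ on $V=W$. This map is injective with closed range, whatever $A'(x_*)$ may be.

**Corollary 3.1.** *Suppose that*

$$4K\max\{\sigma\gamma,\ \beta\sqrt\alpha\,|x_*-a|_W\}\le r\le\frac1{3\beta L}. \tag{3.17}$$

*Put $t=r/(4K\sigma\beta)$ and fix $x_0\in\bar U$. With probability at least $1-e^{-t^2}$, problem (3.16) has exactly one stationary point $p$ in its domain $\mathcal D\subset\bar U$. This point is the minimizer on $\mathcal D$, and the GN iterates satisfy $\|x_k-p\|\le2r(\beta Lr)^{k-1}$ for $k\geq1$.*

*Proof.* The map $F(x)=(A(x)-A(x_*),\sqrt\alpha(x-x_*))$ is admissible with $c=0$ and $L_0=L$. Theorem 3.1 and Proposition 3.1 apply with $\theta=\frac12$ and give $q\le\beta Lr$.

Problem (3.16) is obtained by shifting the white noise $(\xi_0,\xi_1)$ by $(0,\sqrt\alpha(a-x_*)/\sigma)$, a vector of norm at most $t$. By (G4), the probability of failure is at most $e^{t^2/2}e^{-3t^2/2}$. □

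**Example 3.1.** Let $X=L^2$ and $W=H^\nu$ on the $d$-dimensional torus. Suppose that $A'$ is Lipschitz near $x_*$ and that $|A'(x_*)v|\ge c_0\|v\|_{H^{-\mu}}$, where $c_0>0$, $\mu\ge0$ and $\nu>\max\{\mu,d/2\}$. Put

$$\lambda=\sigma^{-1/(\mu+\nu+d/2)},\qquad\alpha=\lambda^{-2(\mu+\nu)}.$$

Fourier series give $\beta=O(\lambda^\mu)$ and $\gamma=O(\lambda^{\mu+d/2})$ as $\sigma\to0$. So (3.17) holds for every $r$ between a large multiple of $\lambda^{-\nu}$ and a small multiple of $\lambda^{-\mu}$, and $t\to\infty$.

Apply the corollary with both radii. With probability tending to one, the solution is unique in the larger ball, GN converges to it from a prescribed point of that ball, and $\|p-x_*\|=O(\sigma^{2\nu/(2\mu+2\nu+d)})$.

**The optimality of the noise threshold**

Take $c=0$, $\theta=\frac12$ and $r=1/(3\beta L)$. Then (3.5) becomes $\sigma\beta\gamma L\le1/(12K)$. In Hilbert spaces only the constant in this condition can be improved.

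**Theorem 3.2.** *Let $X$ be a Hilbert space and $b=0$. Let $T$ be any map as in Definition 3.1 with $\gamma<\infty$ and $\dim Z=\infty$. Suppose that $\sigma\beta\gamma L\ge1200$.*

*Then for every $\delta>0$ there is $N:X\to Y$, satisfying the conditions of Definition 3.1 on all of $X$ with $L_0=L$ and $\|N'\|\le\delta$, such that the following holds. With probability at least $1/5$, the function $f$ on $\hat x+V$ has two distinct local minimizers in $\{|x-\hat x|\le\delta\}$.*

*Proof.* Normalize as before. Let $v_1$ be a top singular vector of the embedding $V\subset X$, so that $|v_1|=\|v_1\|=1$. Write $x=x_1v_1+x'$ with $x'\perp v_1$ in $X$. On $V$ this decomposition is orthogonal for both norms.

Let $\Theta:X\to Z$ be a feature map of the Gaussian kernel:

$$\langle\Theta(x),\Theta(u)\rangle=e^{-\|x'-u'\|^2/2}.$$

It is smooth, and differentiation of the kernel gives $|\Theta|=1$, $\|\Theta'\|\le1$ and $\|\Theta''\|\le\sqrt3$. For $\eta>0$ put

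$$N(x)=\tfrac16L\eta^2\sin^2(x_1/\eta)\,\Theta(x/\eta).$$

Then $N(0)=0$, $N'(0)=0$, $\|N''\|\le L$ and $\|N'\|\le L\eta/3$.

For $h\in V$ let $\chi(h)=\langle z,\Theta(w/\eta+h)\rangle$ and $S(h)=\sin^2(w_1/\eta+h_1)$. The process $\chi$ does not depend on $h_1$, and its law depends on neither $w$ nor $\eta$. We have

$$\eta^{-2}f(w+\eta h)=\tfrac12|h|^2+\tfrac1{72}L^2\eta^2S(h)^2-\tfrac16LS(h)\chi(h). \tag{3.18}$$

The hyperplanes $\{S=0\}$ divide $V$ into slabs, and $f\ge0$ on these hyperplanes. We show that $f$ takes negative values in two slabs.

The gradient $g=\nabla\chi(0)\in V$ is orthogonal to $v_1$ and independent of $\chi(0)$. The variable $Q=\chi(0)^2+|g|^2$ is a nonnegatively weighted sum of squares of independent standard normal variables, with mean $\gamma^2$. Hence

$$\mathbb P(Q\le\varepsilon^2\gamma^2)\le e\,\mathbb Ee^{-Q/(\varepsilon\gamma)^2}\le e(1+2\varepsilon^{-2})^{-1/2}\le2\varepsilon.$$

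By symmetry, with probability at least $9/20$ we have both $\chi(0)\ge0$ and $\sqrt Q\ge\gamma/20$.

Given $\chi(0)$ and $g$, the variable $\chi(h)$ is Gaussian with mean $e^{-\|h'\|^2/2}(\chi(0)+\langle g,h\rangle)$. Take $h^*=g/|g|$, or $h^*=0$ if $g=0$. Then, with probability at least $9/40$,

$$\chi(h^*)\ge e^{-1/2}\gamma/20\ge\gamma/33.$$

There are two points $h=h^*+h_1v_1$, in different slabs, with $|h_1|\le\pi$ and $S(h)=1$. At both of them (3.18) is at most

$$\tfrac12(1+\pi^2)+\tfrac1{72}L^2\eta^2-\tfrac{1200}{198},$$

which is negative for small $\eta$.

By (G2), $\mathbb E\sup_{|h|\le R}\max\{\chi(h),0\}\le R\gamma+1$. Apply Markov's inequality on dyadic shells. This gives an $R$, independent of $\eta$, such that with probability at least $39/40$ the expression (3.18) is positive for all $|h|\ge R$.

The function $f$ is weakly lower semicontinuous on bounded subsets of $w+V$. So, with probability at least $1/5$, it attains a negative minimum on each of the two closed slabs intersected with $\{|h|\le R\}$. Both minima are attained at interior points. It remains to take $\eta$ small. □

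**Remark 3.1.** Three examples show why the results take this form. In the first two we use the normalization above.

(i) *The initial point must be fixed before the noise is drawn.* Let $X$ be an infinite dimensional Hilbert space, decomposed as in the last proof. Let $\iota:v_1^\perp\to Z$ be a surjective linear isometry, and put $N(x)=Lx_1\iota x'$. For $u\perp v_1$, the first coordinate of $G(u)$ is

$$\frac{w_1+L\langle z,\iota u\rangle}{1+L^2\|u\|^2}.$$

Take $\iota u=\delta z^j/|z^j|$, with $z^j$ as in Step 4, and let $j\to\infty$. Almost surely, every ball around $x_*$ contains points whose first iterate is arbitrarily far away.

(ii) *The objective need not be convex anywhere.* Let $X=\mathbb R$ and $b=0$. Partition $\mathbb R$ into measurable sets $E_j$, each meeting every interval in positive measure, and let $N''=Le_j$ on $E_j$. Almost everywhere on $E_j\cap\bar U$, $f''$ equals $-Lz_j$ plus a uniformly bounded term. Almost surely, $f$ is convex on no interval. Yet Theorem 3.1 and Proposition 3.1 apply when $L$ is small.

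(iii) *The term $\xi_1$ in (3.16) cannot be omitted.* Let $X=W=\mathbb R$ and $a=x_*=0$. Put $A(x)=\sum_{k\ge1}4^{-k}\phi(2^kx)e_k$, where $(e_k)$ is orthonormal in $Y_0$ and $\phi$ is smooth, supported in $(1,2)$, with $\phi(3/2)=1$. The ordinary Tikhonov objective is

$$\tfrac12|A(x)|^2+\tfrac\alpha2x^2-\sigma\langle\xi_0,A(x)\rangle.$$

It is positive at every point $2^{-k}$. Almost surely it is negative at $\frac32\cdot2^{-k}$ for infinitely many $k$. So for all $\sigma,\alpha>0$ it has infinitely many local minimizers accumulating at $x_*$.

**Remark 3.2.** In (3.4), $c$ is the residual of the noise-free problem only. If $c=0$, every radius $r<2/(\beta(2L_0+L))$ is allowed once $\sigma\gamma$ is small enough. This is the zero-residual radius of [1] for constant Lipschitz functions. For $L_0=L$ it is optimal even without noise [24].

We require the Lipschitz condition between all pairs of points of $\bar U$, whereas [1] requires it only along rays from the solution. The constant $K$ has not been optimized. We do not know whether the entropy condition in (2.1) can be dropped for general Banach spaces.

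## References

[1] Argyros, I. K., Cho, Y. J. and George, S., *Extended convergence of Gauss-Newton's method and uniqueness of the solution*, Carpathian J. Math., **34** (2018), No. 2, 135–142

[2] Bardsley, J. M., Solonen, A., Haario, H. and Laine, M., *Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems*, SIAM J. Sci. Comput., **36** (2014), A1895–A1910

[3] Bauer, F., Hohage, T. and Munk, A., *Iteratively regularized Gauss-Newton method for nonlinear inverse problems with random noise*, SIAM J. Numer. Anal., **47** (2009), 1827–1846

[4] Bogachev, V. I., *Gaussian Measures*, Amer. Math. Soc., Providence, 1998

[5] Chen, J. and Li, W., *Convergence of Gauss-Newton's method and uniqueness of the solution*, Appl. Math. Comput., **170** (2005), 686–705

[6] Dorronsoro, J. R., *A characterization of potential spaces*, Proc. Amer. Math. Soc., **95** (1985), 21–31

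[7] Evans, L. C. and Gariepy, R. F., *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992

[8] Ferreira, O. P., Gonçalves, M. L. N. and Oliveira, P. R., *Local convergence analysis of the Gauss-Newton method under a majorant condition*, J. Complexity, **27** (2011), 111–125

[9] Hytönen, T. and Naor, A., *Heat flow and quantitative differentiation*, J. Eur. Math. Soc., **21** (2019), 3415–3466

[10] Jennrich, R. I., *Asymptotic properties of non-linear least squares estimators*, Ann. Math. Statist., **40** (1969), 633–643

[11] Kuchibhotla, A. K., *Deterministic inequalities for smooth M-estimators*, arXiv:1809.05172

[12] Ledoux, M. and Talagrand, M., *Probability in Banach Spaces*, Springer, Berlin, 1991

[13] Li, C., Zhang, W. H. and Jin, X. Q., *Convergence and uniqueness properties of Gauss-Newton's method*, Comput. Math. Appl., **47** (2004), 1057–1067

[14] Marcus, M. B. and Rosen, J., *Markov Processes, Gaussian Processes, and Local Times*, Cambridge Univ. Press, Cambridge, 2006

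[15] Mei, S., Bai, Y. and Montanari, A., *The landscape of empirical risk for nonconvex losses*, Ann. Statist., **46** (2018), 2747–2774

[16] Nickl, R. and Wang, S., *On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms*, J. Eur. Math. Soc., **26** (2024), 1031–1112

[17] Oliver, D. S., He, N. and Reynolds, A. C., *Conditioning permeability fields to pressure data*, in: Proc. 5th European Conference on the Mathematics of Oil Recovery, Leoben, 1996

[18] Ramer, R., *On nonlinear transformations of Gaussian measures*, J. Funct. Anal., **15** (1974), 166–187

[19] Skovgaard, I. M., *On the density of minimum contrast estimators*, Ann. Statist., **18** (1990), 779–789

[20] Spokoiny, V., *Estimation and inference for Deep Neuronal Networks*, arXiv:2305.08193

[21] Spokoiny, V., *Estimation in high-dimensional SLS models: finite sample expansions and sharp risk bounds*, arXiv:2404.14227

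[22] Stein, E. M., *Topics in Harmonic Analysis Related to the Littlewood-Paley Theory*, Princeton Univ. Press, Princeton, 1970

[23] Stewart, G. W., *On the perturbation of pseudo-inverses, projections and linear least squares problems*, SIAM Rev., **19** (1977), 634–662

[24] Wang, X., *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal., **20** (2000), 123–134
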